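# Aggregation of permutations by local search: a corrected guarantee with a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Irurozki and Clémençon state that local search on the empirical depth recovers the center of every strongly-uni-modal distribution on permutations with high probability. This statement is false: on three items, the failure probability can tend to $1/2$ as the sample grows.

We give a short, self-contained proof of its conclusion for nine of the ten ranking models in their table, with no concentration assumption. For the tenth, the Mallows model under the Ulam distance, we prove it only when the model is concentrated.

## 1 Introduction

Local search is a natural method for aggregating permutations. Under Kendall's-$\tau$ it is known as local Kemenization [4], and its behavior is decided by pairwise majorities [9, 12]. Irurozki and Clémençon [8] proposed to use it under the Cayley and Ulam distances as well. Their Theorem 4 asserts success for all strongly-uni-modal distributions, and their Table 1 lists ten models as applications.

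**Problem statement: recovering the center** We observe $N$ independent draws from a distribution $P$ with center $\sigma_0$. Does local search return $\sigma_0$ with probability tending to one as $N$ grows?

**Contribution** Theorem 4 of [8] cannot be proved at full strength, so we refute it and prove a replacement.

- We give a counterexample for each of the three distances. In each, the center is both the unique mode and the unique median.
- We prove recovery in polynomial expected time for the nine tabulated models that are searched under Kendall's-$\tau$ or Cayley. The only outside theorem used is Hoeffding's inequality.
- For the Mallows model under Ulam, we prove recovery when the dispersion parameter satisfies $\theta\ge\log(3n^2/2)$. Smaller values are left open.

The Kendall case assembles known ideas: the complete consensus property of Critchlow, Fligner and Verducci [3], and the monotonicity of the depth under strict stochastic transitivity, due to Goibert et al. [9]. A related exchange argument, also followed by Hoeffding's inequality, appears in [1].

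We know of no earlier valid proof for the search under Cayley. Ours uses three standard devices: an expansion over sets of fixed points (compare the normalizing constant in [7]), the Chinese restaurant construction [11], and the exposure of a permutation one value at a time, which is used for cycles of products in [2].

## 2 Preliminaries

Let $n\ge3$. We read $\sigma\in\mathfrak S_n$ as the list of items $\sigma(1)\cdots\sigma(n)$ and compose from right to left. After renaming the items, the center is the identity $e$.

The Kendall's-$\tau$, Cayley and Ulam distances count the moves needed to turn one list into another. A move is, respectively, a swap of adjacent items, a swap of any two items, or the relocation of one item. Permutations at distance 1 are *neighbours*, and each permutation has at most $n^2$ neighbours.

Kendall's-$\tau$ equals the number of pairs on which the two lists disagree. The Cayley distance equals $n-\operatorname{cyc}(\pi\sigma^{-1})=n-\operatorname{cyc}(\sigma^{-1}\pi)$, where $\operatorname{cyc}$ counts cycles. Multiplication by $(a\,b)$ splits a cycle containing both $a$ and $b$, and otherwise merges their two cycles.

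### 2.1 Ranking models

**Definition 1** (STRONG UNI-MODALITY). *$P$ is strongly-uni-modal w.r.t. $d$ if $P(\sigma)>P(\sigma')$ for all neighbours $\sigma,\sigma'$ with $d(e,\sigma)<d(e,\sigma')$.*

In [8] the condition on neighbours is written $d(e,\sigma')>d(e,\sigma)\iff P(\sigma)\ge P(\sigma')$. For Kendall's-$\tau$ and Cayley this is equivalent to Definition 1. For Ulam no distribution satisfies it: the neighbours $213\cdots$ and $231\cdots$ are equidistant from $e$, so each would be less probable than the other. We therefore use Definition 1 throughout.

The Mallows model (MM) under a distance $\delta$ is $P(\pi)\propto\exp(-\theta\,\delta(e,\pi))$, with $\theta>0$. The Plackett-Luce model, with $v_1>\dots>v_n>0$, is

$$P(\pi)=\prod_{k=1}^n\frac{v_{\pi(k)}}{v_{\pi(k)}+\dots+v_{\pi(n)}}.$$

The Generalized Mallows models (GMM) [5, 6, 7] have the form $P(\pi)\propto\exp(-\sum_j\theta_jX_j(\pi))$, with the following statistics.

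- **Kendall:** $X_j$ is the number of items larger than $j$ that precede $j$.
- **Cayley:** $X_j=0$ if $j$ is the largest item of its cycle, and $X_j=1$ otherwise.
- **Hamming:** $X_j=0$ if $\pi(j)=j$, and $X_j=1$ otherwise.

All $\theta_j$ are positive. For Kendall and Cayley we assume $\theta_1\ge\dots\ge\theta_{n-1}$, as in [8]. In these two models $X_n=0$, so we may set $\theta_n=\theta_{n-1}$. Equal parameters give the corresponding MM.

| Case | Distribution $P$ | Search distance $d$ |
|---|---|---|
| (K) | Plackett-Luce; MM and GMM Kendall; MM Spearman's-$\rho$; MM footrule | Kendall's-$\tau$ |
| (H) | MM and GMM Hamming | Cayley |
| (C) | MM and GMM Cayley | Cayley |
| (U) | Any $P$ with $P(e)>1/2$ | Any of the three |

**Table 1.** The pairs $(P,d)$ covered by Theorem 2.

Case (U) contains MM Ulam with $\theta\ge\log(3n^2/2)$. Indeed, a list at Ulam distance $k$ from $e$ is determined by $k$ items and their positions, so there are at most $\binom nk^2k!\le n^{2k}/k!$ such lists. Hence $1/P(e)\le\exp(n^2\exp(-\theta))\le\exp(2/3)<2$.

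### 2.2 Aggregation problem and depth functions

For an i.i.d. sample $\pi_1,\dots,\pi_N\sim P$, put

$$L(\sigma)=\mathbb E_{\pi\sim P}\,d(\sigma,\pi),\qquad \widehat L(\sigma)=\frac1N\sum_{s=1}^N d(\sigma,\pi_s).$$

A *median* is a minimizer of $L$. The depth [9] is a constant minus $L$, so raising the empirical depth means lowering $\widehat L$. The algorithm of [8] thus reads as follows.

> **Algorithm 1.** Start at a uniformly random $\sigma$. While $\sigma$ has neighbours with strictly smaller $\widehat L$, move to one of them, chosen uniformly. Return $\sigma$.

## 3 Contribution: aggregation by descent through levels

**Theorem 2.** (GUARANTEES FOR ALGORITHM 1) *Let $(P,d)$ be a pair in Table 1. Then the center is the unique median. Moreover, there is $\gamma=\gamma(P,d)>0$ such that, with probability at least*

$$1-n^2\,n!\,\exp(-N\gamma^2/2)$$

*over the sample, every run of Algorithm 1 returns the center. The running time is bounded in Lemma 4.*

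The proof compares only some pairs of neighbours, selected by a *level* $h$. In cases (K), (H) and (U), let $h(\sigma)=d(e,\sigma)$. In case (C), let $h(\sigma)=n-k$, where $k\ge0$ is the largest integer such that $\sigma$ fixes $1,\dots,k$.

Every $\sigma\ne e$ has a neighbour of lower level. In case (C), it is obtained by swapping the least misplaced item into its place.

**Theorem 3.** (MONOTONICITY ON LEVELS) *Let $(P,d)$ be a pair in Table 1. If $\sigma,\sigma'$ are neighbours and $h(\sigma)<h(\sigma')$, then $L(\sigma)<L(\sigma')$.*

*Proof.* **Case (U).** The difference $d(\sigma',\pi)-d(\sigma,\pi)$ equals $1$ at $\pi=e$ and is never below $-1$. Its mean is at least $2P(e)-1>0$.

**Case (K).** The two lists disagree on a single pair $a<b$, and $\sigma$ puts $a$ first. Thus

$$L(\sigma')-L(\sigma)=P(a\text{ precedes }b)-P(b\text{ precedes }a).$$

Match each $\pi$ having $a,b$ in positions $i<j$ with $\pi'=(a\,b)\pi$. It suffices to show that $P(\pi)\ge P(\pi')$, strictly when $\pi=e$.

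- *Plackett-Luce.* The exchange preserves the product of the numerators. It increases the denominators with $i<k\le j$ and leaves the others unchanged.
- *Spearman's-$\rho$ and footrule.* The distance from $e$ is an increasing function of $\sum_k\varphi(\pi(k)-k)$, with $\varphi(x)=x^2$ or $|x|$. Convexity gives $\varphi(a-i)+\varphi(b-j)\le\varphi(b-i)+\varphi(a-j)$, strictly when $\pi=e$.
- *GMM Kendall.* An inverted pair $x<y$ contributes $\theta_x$ to $-\log P$. The exchange adds $\theta_a$ for the pair $a,b$. For each item $c$ positioned between them it adds a further $0$, $\theta_a+\theta_c$ or $\theta_a-\theta_b$, according as $c<a$, $a<c<b$ or $c>b$. None of these is negative.

**Case (H).** Put $w_j=\exp(\theta_j)>1$. Then

$$P(\pi)\propto\prod_{j:\,\pi(j)=j}w_j=\sum_{A\subseteq\{1,\dots,n\}}\mathbb 1[\pi\text{ fixes every item outside }A]\prod_{j\notin A}(w_j-1).$$

So $P$ is a mixture, with positive coefficients, of the uniform distributions on the subgroups $\mathfrak S_A$.

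Let $\pi$ be uniform on $\mathfrak S_A$. The cycles of $\sigma^{-1}\pi$ that avoid $A$ are the cycles of $\sigma^{-1}$ that avoid $A$. Its other cycles correspond to those of its first-return map on $A$. That map is $R\pi$, where $R$ is the first-return map of $\sigma^{-1}$, so it is uniform on $\mathfrak S_A$. Hence

$$\mathbb E\,d(\sigma,\pi)=c_A-\#\{\text{cycles of }\sigma\text{ that avoid }A\},$$

with $c_A$ independent of $\sigma$. Now $\sigma$ arises from $\sigma'$ by splitting a cycle. This cannot decrease the count on the right, and it increases it when $A=\emptyset$. Averaging over $A$ gives $L(\sigma)<L(\sigma')$.

**Case (C).** Let $a$ be the least item moved by $\sigma'$. Since $\sigma$ fixes $1,\dots,a$, we have $\sigma'=(a\,b)\sigma$ with $b>a$ and $\sigma(a)=a$. Put $\rho=\pi\sigma^{-1}$, and let $E$ be the event that $a$ and $b$ lie in the same cycle of $\rho$. The split-or-merge rule gives

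$$L(\sigma')-L(\sigma)=P(E^c)-P(E).\tag{1}$$

With $w_j=\exp(\theta_j)$, we have $w_1\ge\dots\ge w_n>1$. The probability of $\pi$ is proportional to its *weight* $\prod_Cw_{\max C}$, the product running over its cycles.

Suppose that some values $\pi(x)=y$ are prescribed, and draw them as arcs $x\to y$. They divide the items into closed cycles and directed paths, where an isolated item counts as a path. Let $W$ be the weight of the closed cycles, and let $M=\{m_1>\dots>m_k\}$ be the set of maxima of the paths. The permutations containing these arcs have total weight $W\,Z(M)$, where

$$Z(M)=\prod_{r=1}^k(w_{m_r}+r-1).$$

To see this, arrange the paths into cycles in the order $m_1,m_2,\dots$. The $r$-th path either starts a new cycle, whose maximum remains $m_r$, or is inserted directly after one of the $r-1$ earlier paths. Since $w$ is non-increasing, a comparison of factors gives

$$Z(M\setminus\{i\})\le Z(M\setminus\{j\})\qquad\text{for }i\le j\text{ in }M.\tag{2}$$

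Now follow $b,\rho(b),\rho^2(b),\dots$ until it first reaches $a$ or returns to $b$. It reaches $a$ exactly on $E$. Fix a possible trajectory $y_0=b,y_1,\dots,y_\ell$ before this final step. A permutation has this trajectory exactly when it contains the arcs $\sigma^{-1}(y_r)\to y_{r+1}$ for $r<\ell$ and sends $x=\sigma^{-1}(y_\ell)$ to $a$ or $b$.

Define $W$ and $M$ from these $\ell$ arcs. None of them touches $a$, and $x\ne a$, because $\sigma(a)=a$. So $\{a\}$ is a path. Also, $x$ ends a path, with maximum $p$ say, and $b$ begins a path, with maximum $q\ge b>a$. Joining two paths removes the smaller of their maxima from $M$. The two possible final steps therefore have total weights

$$\begin{aligned}
x\to a:&\quad W\,Z(M\setminus\{\min(p,a)\}),\\
x\to b:&\quad W\,Z(M\setminus\{\min(p,q)\})\cdot\begin{cases}w_p&\text{if }p=q\text{ (a cycle closes)},\\1&\text{otherwise.}\end{cases}
\end{aligned}$$

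By (2), the second weight is at least the first, and it is strictly larger if $p=q$. The trajectory of $\pi=e$ has $x=b$, hence $p=q$. Summing over trajectories gives $P(E^c)>P(E)$, so (1) is positive. ∎

The main result now follows from a union bound.

*Proof* (of THEOREM 2). By Theorem 3, every $\sigma\ne e$ has a neighbour with smaller $L$. So $e$ is the unique median.

Let $\gamma>0$ be the least value of $L(\sigma')-L(\sigma)$ over neighbours with $h(\sigma)<h(\sigma')$. There are at most $n^2n!$ such pairs. Call the sample *good* if $\widehat L(\sigma')>\widehat L(\sigma)$ for all of them.

Each difference $\widehat L(\sigma')-\widehat L(\sigma)$ is an average of $N$ independent variables in $[-1,1]$ with mean at least $\gamma$. By Hoeffding's inequality [10], such an average is non-positive with probability at most $\exp(-N\gamma^2/2)$. The sample is therefore good with the stated probability.

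The algorithm stops, because $\widehat L$ strictly decreases. On a good sample it can stop only at $e$. ∎

**Lemma 4** (Time complexity). *Fix a good sample and a starting point $\sigma$. In cases (K) and (H), Algorithm 1 makes exactly $d(e,\sigma)\le2L(\sigma)$ moves. In cases (C) and (U), it makes at most $n^3$ moves in expectation. Each move, and the final stopping test, takes one evaluation of $\widehat L$ per neighbour.*

*Proof.* On a good sample, all moves that lower the level are allowed, and no move that raises it is allowed. In cases (K) and (H) every move changes the level by exactly one, and $d(e,\sigma)\le L(e)+L(\sigma)\le2L(\sigma)$. In cases (C) and (U) each move lowers the level with probability at least $1/\Delta$, where $\Delta$ is the number of neighbours. The expected number of moves is then at most $\Delta\,h(\sigma)\le n^3$. ∎

In cases (K) and (H) this gives the naive time bound stated without proof in [8, Lemma 6]. In the other cases our bound is weaker, though still polynomial. We do not treat the unspecified faster variants mentioned in that lemma.

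## 4 Counterexamples

We now show that Table 1 cannot be replaced by strong uni-modality.

**Proposition 5.** *For each of the three distances there is a strongly-uni-modal $P$, with unique median $e$, for which the failure probability of Algorithm 1 does not tend to zero as $N\to\infty$.*

Call $\nu\ne e$ a *trap* if all its neighbours have strictly larger $L$. The algorithm starts at $\nu$ with probability $1/n!$, and then stops there with probability tending to one. It is therefore enough to exhibit a trap in each setting.

**Setting 1: Cayley** For $n=3$, distinct permutations are at distance 1 if their parities differ, and at distance 2 otherwise. Take $P$ as follows.

| $\sigma$ | $123$ | each of $213,\ 132,\ 321$ | $231$ | $312$ |
|---|---|---|---|---|
| $d(e,\sigma)$ | 0 | 1 | 2 | 2 |
| $20\,P(\sigma)$ | 5 | 4 | 3 | 0 |
| $20\,L(\sigma)$ | 18 | 24 | 22 | 28 |

This $P$ is strongly-uni-modal, $e$ is its unique median, and $231$ is a trap. In the limit, a run that starts at neither $e$ nor $231$ visits a transposition, and moves from there to each of these two with equal probability. The failure probability thus tends to $1/2$.

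The example also refutes the monotonicity result [8, Theorem 5] and locates the error. Its proof asserts that $P(\pi)>P(\pi\tau)$ whenever $\pi$ is nearer to $\sigma$ than to $\sigma\tau$. Here, take $\sigma=213$, $\sigma\tau=231$ and $\pi=312$. Then $\pi$ is nearer to $\sigma$, but it has probability zero.

In the other two settings we construct a distribution $Q$ that satisfies Definition 1 with weak inequalities, has $e$ as a median, and has a trap. This suffices. Let $Q'$ be a Mallows model under $d$ with $Q'(e)>1/2$, whose unique median is $e$ by case (U). For small $\varepsilon>0$, the mixture $(1-\varepsilon)Q+\varepsilon Q'$ is strongly-uni-modal, has unique median $e$, and keeps the trap.

**Setting 2: Kendall's-$\tau$** Let $23\,Q$ give weight 4 to $1234$, weight 3 to each of $2134,2314,2341$, and weight 2 to each of $1324,1342,3124,3142,3412$. Undoing an adjacent inversion never lowers the weight. The margins $23\,[Q(a\text{ precedes }b)-Q(b\text{ precedes }a)]$ are:

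| $ab$ | 12 | 13 | 14 | 23 | 24 | 34 |
|---|---|---|---|---|---|---|
| margin | 5 | $-1$ | 13 | 3 | 11 | 23 |

The quantity $23\,(L(\sigma)-L(e))$ is the sum of the margins of the pairs inverted by $\sigma$. Inverting $13$ forces the inversion of $12$ or $23$, so $e$ is the unique median. The three adjacent swaps of $2314$ raise $23L$ by $3$, $1$ and $13$, so $2314$ is a trap.

**Setting 3: Ulam** The permutations $e=1234$ and $\nu=2143$ are at distance 2, and their common neighbours are exactly $2134,2314,1243,1423$. Let $Q$ be uniform on these six permutations. Its support is closed under steps toward $e$, and $6L(e)=6L(\nu)=6$.

Each of $2134,2314$ is at distance 2 from each of $1243,1423$, so these four have $6L\ge7$. A permutation outside the support is at distance at least 1 from all six, and at least 2 from $e$ or $\nu$, so it also has $6L\ge7$. Hence $e$ is a median and $\nu$ is a trap. This completes the proof of Proposition 5. ∎

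## 5 Conclusions and future work

Strong uni-modality does not rule out false optima of the depth, so Theorem 4 of [8] fails as stated. Its conclusion does hold for nine of the ten tabulated models, and for every distribution that gives its center more than half of the mass.

The main remaining question is whether MM Ulam can have a trap when $0<\theta<\log(3n^2/2)$. The text of [8] also mentions generalized Mallows models under the Spearman distances. They are neither defined nor tabulated there, and we make no claim about them. Finally, we have not estimated $\gamma$, which governs how the sample size must grow with $n$.
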